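# The Trade-Off Between Order and Noise Attenuation in Control of Oscillatory Discrete-Time Systems via Fixed-Direction Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much noise attenuation is lost when a controller must stabilize an interval observer in place of the plant. We consider every framer that recursively propagates bounds on $N$ fixed linear functions of the state, under every causal feedback law. Performance is the ratio $\gamma$ of the size of the closed-loop enclosures to the noise bound. Noise enters every state and output channel, and is taken small if the plant is nonlinear. Our main class consists of single-input single-output plants whose linearization has $n$ undamped, well-separated modes with frequencies at most $h\le1$, all coupled to the sensor and the actuator. An ordinary observer-based controller keeps their state within $\mathrm{poly}(n/h)$ times the noise bound. Yet every framer with $N=n$ has $\gamma$ exponential in $n$, for all coordinates and gains. For every $\gamma$ above a fixed power of $n/h$, we show that the least sufficient order is
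$$N\asymp n+\frac{n^2}{hn+\log\gamma}.$$
A chain of first-order filters with linear feedback attains this order. The lower bound extends to multi-output plants with a lightly damped, non-expansive subsystem.

## I. Introduction

When disturbances are known only through bounds, a controller is often expected to supply a guarantee along with each input: a set that surely contains the state. Interval observers provide such sets at little computational cost. Their value, however, depends on the sets being small.

Much of the literature therefore optimizes the observer gain [2] or changes coordinates [3]. For observable linear plants, a constant square change of coordinates always yields an interval observer, and its error dynamics can be chosen almost freely [4]. Constant non-square transformations were recently developed in [5] as an alternative to the time-varying transformations of [6]. These results settle existence. They do not say how tight the best such observer can be.

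In control design, the work in [7] proposed stabilizing the interval observer itself. The work in [1] took this approach to bounded Jacobian discrete-time systems. It minimizes a noise attenuation level of the closed-loop framers, and adds a nonlinear feedback term intended to tighten them. This raises a question that seems not to have been asked. How far is the best attenuation level of the framers from that of the plant, and how many framer coordinates are needed to close the gap?

Known complexity bounds for invariant polytopes concern a prescribed oscillatory eigenvalue [8], [9] or switching dynamics [10]. They do not answer this question, because the gain of an observable plant can move every observer eigenvalue to zero.

*Contributions.* We treat recursive framers with fixed directions, under arbitrary feedback and for small noise.

- For framers of order $n$ and a non-expansive linearization $A$ with $l$ outputs, we prove that $\gamma\ge\frac1{28}\exp\big(-\operatorname{tr}[(I-A)^2]/(20l)\big)$ in all coordinates (Theorem 1).
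- For framers of any order, we prove a lower bound on the order that is quadratic in the number of lightly damped modes of comparable frequency in a non-expansive subsystem (Theorem 2).
- For undamped plants with separated modes, we match this bound up to an absolute constant, for all levels above a fixed power of $n/h$ (Theorem 3). The matching controller is linear and is designed separately from the framer. On this class, nonlinear feedback can thus save at most a constant factor in order.

Several tools are classical. The passage from invariant polytopes to contractions in the maximum norm is standard [12], as is interpolation by Blaschke products [13]. Theorem 1 is in the spirit of Bode's sensitivity integral. The main step toward Theorem 2 is an inequality for Markov chains (Lemma 3). It is inspired by the martingale argument of Aldous and Shepp [11], which shows that a chain with few states keeps time poorly. We have not optimized constants, so the results describe growth rates.

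## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for a Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. For a matrix $M$, $M_i$ is its $i$th row, $M^\dagger$ its pseudoinverse, $M^\oplus=\max(M,0)$, $M^\ominus=M^\oplus-M$ and $|M|=M^\oplus+M^\ominus$. The vector of ones is $\mathbf 1$, and vector inequalities are entrywise.

For a positive vector $\mu$, the space $\ell^2(\mu)$ has inner product $\sum_i\mu_ia_ib_i$. Norms of matrices with columns in $\ell^2(\mu)$ refer to this inner product, and $\langle Z,Y\rangle=\sum_i\mu_i\,Z_i\cdot Y_i$.

We will use two elementary facts.

**Proposition 1.** *Let $G$ be a contraction of a Euclidean space, $h>0$ and $X=(I-G)/h$. Then $\langle a,Xa\rangle\ge0$ for all $a$, and $(I+X)^{-1}$, $X(I+X)^{-1}$ and $(I-X)(I+X)^{-1}$ are contractions.*

*Proof.* The first claim follows from the Cauchy–Schwarz inequality. The others follow from $\|(I\pm X)a\|^2=\|a\|^2+\|Xa\|^2\pm2\langle a,Xa\rangle$. ∎

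**Proposition 2.** *Let $G$ be an operator on a Euclidean space with $\|G\|\le\kappa$, where $\kappa\ge1$. The singular values of the restriction of $G$ to a subspace of codimension at most $j$ have product at least $\kappa^{-j}|\det G|$.*

*Proof.* Extend an orthonormal basis of the subspace to one of the whole space. Each added vector multiplies the volume of the image parallelepiped by at most $\kappa$. ∎

## III. Problem Formulation

***System Assumptions.*** Consider the plant
$$x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=g(x_k)+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, $l\ge1$ and $\|w_k\|_\infty,\|v_k\|_\infty\le\delta$. This is the model of [1] with identity noise matrices, after any known feedthrough is subtracted from $y_k$.

**Assumption 1.** The maps $f$ and $g$ vanish at the origin and are differentiable there, with Jacobians $A$ and $C$. Moreover, $\|C\|\le1$.

**Definition 1** (Recursive Framer). A *framer of order $N$* consists of a matrix $T\in\mathbb R^{N\times n}$ and bounds $\underline z_k\le\overline z_k$, computed in any way from $y_0,\dots,y_k$. Its enclosures
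$$\mathcal X_k=\{x:\underline z_k\le Tx\le\overline z_k\}$$
must satisfy $x_0\in\mathcal X_0$. Along every closed-loop run, $\mathcal X_{k+1}$ must contain each $x^+$ for which some $x\in\mathcal X_k$ satisfies
$$\|x^+-f(x)-Bu_k\|_\infty\le\delta,\quad\|y_k-g(x)\|_\infty\le\delta,\quad\|y_{k+1}-g(x^+)\|_\infty\le\delta.\tag{2}$$
A *design* is such a framer together with any causal feedback law.

Condition (2) says that correctness can be proved one step at a time, and it implies $x_k\in\mathcal X_k$. The framer of [1] satisfies it with $T=I$, for every decomposition and every gain. So do the time-invariant discrete-time observers of [4], [5]. Nonlinear and time-varying gains are allowed. Switching among finitely many coordinate systems is also allowed, with $N$ counting all directions used.

The definition excludes framers that use infinitely many directions, as in [6]. It also excludes bounds that are not propagated recursively, as in [14].

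**Definition 2** (Attenuation Level). A design *attains the level* $\gamma\ge1$ if, starting from $x_0=0$, all its enclosures lie in $\{\|x\|\le\gamma\delta\}$ for all admissible noise. Let $N_*(\gamma)$ be the least order at which $\gamma$ is attained for arbitrarily small $\delta>0$, and $\infty$ if there is none. The design may depend on $\delta$.

Bounded enclosures require $N_*(\gamma)\ge n$. The smallness of $\delta$ is used only through the condition
$$\|f(x)-Ax\|\le\tfrac\delta4,\quad\|g(x)-Cx\|\le\tfrac\delta4\qquad\text{for }\|x\|\le(2\gamma+1)\delta.\tag{3}$$
For fixed $\gamma$, this holds for all small $\delta$. For linear plants, it holds for every $\delta>0$, and so do our results.

The objective $\mu_*$ in [1, Theorem 1] compares the squared norm of a vector containing both framers with that of $3(n+l)$ noise values and bounds. Any valid bound of this type gives the level $\sqrt{3(n+l)\mu_*}$. Lower bounds on $\gamma$ therefore apply to $\mu_*$ as well.

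**Problem 1.** Determine how $N_*(\gamma)$ depends on $\gamma$ and on the plant.

We solve this problem up to absolute constants on the following class, which models sampled lossless structures.

**Assumption 2.** The plant has one input and one output, $n\ge4$ and $0<h\le1$. The matrix $A$ is orthogonal, with eigenvalues $\lambda_j=e^{\mathrm i\theta_j}$ satisfying
$$-h\le\theta_1<\dots<\theta_n\le h,\qquad\theta_{j+1}-\theta_j\ge h/n.$$
Further, $\|B\|=\|C\|=1$, and the unit eigenvectors $\xi_j$ satisfy $|B^\top\xi_j|\ge1/n$ and $|C\xi_j|\ge1/n$.

Assumption 1 is in force throughout. Assumption 2 is used only from Section IV-D on.

## IV. Performance Limits and Proposed Control Design

The argument has three steps.

1. We show that any design with a finite level contains a maximum-norm contraction that agrees with $A$ on a subspace of small codimension.
2. We bound how well such a contraction can imitate many oscillators. A trace inequality suffices for order $n$, and a Markov chain inequality handles general order.
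3. We construct a framer and a linear feedback that match the resulting bound.

### A. Reduction to a Linear Contraction

Let $\mathcal V$ be a nonzero $A$-invariant subspace with $\|A|_{\mathcal V}\|\le1$, and set
$$\mathcal K=\{x\in\mathcal V:Cx=CAx=0\}.$$
The codimension of $\mathcal K$ in $\mathcal V$ is at most $2l$.

**Lemma 1.** *If $N_*(\gamma)<\infty$, there are $N\le N_*(\gamma)$, a linear map $T:\mathcal V\to\mathbb R^N$ and $M\in\mathbb R^{N\times N}$ such that*
$$MT=TA\ \text{ on }\mathcal K,\qquad\|M\|_\infty\le1-\frac1{2\gamma+1},\qquad\frac{\|x\|}\gamma\le\|Tx\|_\infty\le2\|x\|\ \text{ on }\mathcal V.\tag{4}$$

*Proof.* Take a design of order $N_*(\gamma)$ that attains $\gamma$ for some $\delta$ satisfying (3), and consider its run with zero noise. Discard the rows of $T$ that vanish on $\mathcal V$. Scale the other rows, together with their bounds, to have norm one on $\mathcal V$. Define
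$$r_{k,i}=\delta^{-1}\min\{\overline z_{k,i}-T_ix_k,\ T_ix_k-\underline z_{k,i}\}\ge0,\qquad\mathcal P(r)=\{d\in\mathcal V:|Td|\le r\}.$$
Then $x_k+\delta\mathcal P(r_k)\subseteq\mathcal X_k$. Since $\mathcal P(r_k)$ is symmetric, it lies in the ball of radius $\gamma$.

Let $d\in\mathcal P(r_k)\cap\mathcal K$, and let $e\in\mathcal V$ satisfy $\|e\|\le\frac12$. Put
$$x=x_k+\delta d,\qquad x^+=x_{k+1}+\delta(Ad+e).$$
Since $Cd=CAd=0$, each residual in (2) consists of two remainders bounded by (3) and a term of norm at most $\delta\|e\|$. Thus (2) holds, whatever the value of $u_k$, and $x^+\in\mathcal X_{k+1}$. The same applies to $(-d,-e)$. Hence
$$r_{k+1}\ge\Phi(r_k),\qquad\Phi_i(r)\triangleq\tfrac12+\sup\{T_iAd:d\in\mathcal P(r)\cap\mathcal K\}.$$

The map $\Phi$ is monotone, so $s_k=\Phi^k(0)$ is nondecreasing and $s_k\le r_k$. For $k\ge1$, the entries of $s_k$ therefore lie in $[\frac12,\gamma+\frac12]$. Let $s$ be the limit. For each $0<\vartheta<1$ we have $\vartheta s\le s_k$ for large $k$. Letting $\vartheta\to1$ shows that $\mathcal P(s)$ lies in the ball of radius $\gamma$ and that $\Phi(s)\le s$.

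Now divide $T_i$ by $s_i$. This gives the last claim in (4), and
$$|T_iAd|\le\Big(1-\frac1{2s_i}\Big)\|Td\|_\infty\qquad(d\in\mathcal K).$$
By the Hahn–Banach theorem, the functional $Td\mapsto T_iAd$ extends from $T\mathcal K$ to $\mathbb R^N$ with the same bound. These extensions are the rows of $M$. ∎

### B. Framers of Order $n$

**Theorem 1.** *Suppose $\|A\|\le1$, and let $\Delta=-\operatorname{tr}[(I-A)^2]$. If $N_*(\gamma)=n$, then*
$$\gamma\ge\frac1{28}\exp\Big(\frac{\Delta}{20\,l}\Big).$$

An undamped eigenvalue $e^{\mathrm i\theta}$ contributes $|1-e^{\mathrm i\theta}|^2\cos\theta$ to $\Delta$. This is positive for every oscillation sampled more than four times per period.

*Proof.* Apply Lemma 1 with $\mathcal V=\mathbb R^n$, so that $T$ is square and invertible. The matrix $X=I-M$ is diagonally dominant by rows. Hence
$$\operatorname{tr}X^2=\sum_iX_{ii}^2+\sum_{i\ne j}X_{ij}X_{ji}\ge\sum_i\Big(X_{ii}^2-\sum_{j\ne i}X_{ij}^2\Big)\ge0.\tag{5}$$

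By (4), $E=A-T^{-1}MT$ has rank at most $2l$ and norm at most $1+2\gamma$. The function
$$F(z)=\frac{\det(I-zM)}{\det(I-zA)}=\det\big(I+z(I-zA)^{-1}E\big)$$
is analytic and has no zeros in the open unit disc. There,
$$\log F(z)=\sum_{j\ge1}\alpha_jz^j,\qquad\alpha_j=\frac{\operatorname{tr}A^j-\operatorname{tr}M^j}j.$$
On the circle $|z|=r=0.9$, the rank bound gives $|F|\le(10+18\gamma)^{2l}\le e^\Lambda$, where $\Lambda=2l\log(28\gamma)$. So $\Lambda-\log|F|$ is nonnegative on this circle and has mean $\Lambda$. Its cosine coefficients then satisfy $|\alpha_j|r^j\le2\Lambda$, which is Carathéodory's bound. Using (5),
$$\Delta\le\operatorname{tr}[(I-M)^2]-\operatorname{tr}[(I-A)^2]=2\alpha_1-2\alpha_2\le4\Lambda(r^{-1}+r^{-2})\le10\Lambda.\qquad∎$$

### C. Framers of Arbitrary Order

For $N>n$, the matrix $M$ is no longer similar to a low-rank perturbation of $A$, and the preceding argument fails. We first replace $M$ by a Markov chain.

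**Lemma 2.** *In the setting of Lemma 1, there are a stochastic matrix $Q$ of size $2N+1$, a vector $\mu>0$ with $\mu^\top Q=\mu^\top$, and an injective linear map $J:\mathcal V\to\ell^2(\mu)$ such that $QJ=JA$ on $\mathcal K$. The condition number of $J$ is at most $\kappa\triangleq4\sqrt N\gamma^2$.*

*Proof.* Let $\pi^\top=\mathbf 1^\top(I-|M|)^{-1}$. The Neumann series and (4) give $\pi\ge\mathbf 1$ and $\sum_i\pi_i\le3N\gamma$. On the states $0,\pm1,\dots,\pm N$, set $Q_{0,0}=0$ and, for $\sigma=\pm1$,
$$Q_{\sigma i,\sigma j}=M^\oplus_{ij},\quad Q_{\sigma i,-\sigma j}=M^\ominus_{ij},\quad Q_{\sigma i,0}=1-\sum_j|M_{ij}|,\quad Q_{0,\sigma j}=\frac1{2N}.$$
This matrix is stochastic. Since $\pi^\top(I-|M|)=\mathbf 1^\top$, the weights $\mu_{\pm i}=\pi_i/2$ and $\mu_0=N$ are invariant.

Put $(Jx)_{\pm i}=\pm T_ix$ and $(Jx)_0=0$. Then (4) gives $QJ=JA$ on $\mathcal K$, and $\|x\|/\gamma\le\|Jx\|\le2\sqrt{3N\gamma}\,\|x\|$ on $\mathcal V$. ∎

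The next lemma says that a chain on $\nu$ states that moves $d$ functions at unit speed, with bounded acceleration, dissipates energy at a rate of at least order $d^2/\nu$. The functions need not span an invariant subspace, which is what allows us to handle output injection.

**Lemma 3** (Dissipation Inequality). *Let $Q$ be a stochastic matrix of size $\nu$ with invariant weights $\mu>0$, and let $X=(I-Q)/h$ with $h>0$. Let $Z$ have $d\ge1$ columns in $\ell^2(\mu)$, and put $Y=XZ$. If $\|Y\|\le1$, $\|XY\|\le1$ and $\|Y\|_F\ge b\sqrt d$ for some $b>0$, then*
$$\nu\,\langle Z,XZ\rangle\ge\frac{b^5d^2}{3072}.$$

*Proof.* Write $\mathcal E=\langle Z,XZ\rangle$ and $\Gamma_j=h^{-1}\sum_kQ_{jk}\|Z_k-Z_j\|^2$. Invariance of $\mu$ gives $\sum_j\mu_j\Gamma_j=2\mathcal E$.

For $t>0$, the matrix $P=(I+tX)^{-1}$ is a convex combination of powers of $Q$. It is therefore stochastic, preserves $\mu$ and contracts $\ell^2(\mu)$. Since $I-P=tPX$,
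$$\Theta\triangleq\tfrac12\sum_{i,j}\mu_iP_{ij}\|Y_i-Y_j\|^2=\langle Y,(I-P)Y\rangle\le t\sqrt d\,\|Y\|_F.\tag{6}$$
Fix $\epsilon>0$. We bound
$$\|Y\|_F^2-\Theta=\sum_{i,j}\mu_iP_{ij}\,Y_i\cdot Y_j\tag{7}$$
by treating the small and the large entries of $P$ separately.

*Small entries.* We have
$$\sum_{i,j}\frac{\mu_iP_{ij}}{\mu_j}=\nu,\qquad\sum_{i,j}\mu_i\mu_j(Y_i\cdot Y_j)^2=\|Y^*Y\|_F^2\le\|Y\|_F^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{P_{ij}\le\epsilon}\mu_iP_{ij}\,Y_i\cdot Y_j\le\Big(\sum_{P_{ij}\le\epsilon}\frac{\mu_iP_{ij}^2}{\mu_j}\Big)^{1/2}\|Y\|_F\le\sqrt{\epsilon\nu}\,\|Y\|_F.\tag{8}$$

*Large entries.* Fix $i$. The set $H=\{j:P_{ij}>\epsilon\}$ has at most $1/\epsilon$ elements. We claim that, for every $\alpha>0$,
$$\sum_{j\in H}P_{ij}\,Y_i\cdot Y_j\le\frac14\sum_jP_{ij}\|Y_i-Y_j\|^2+\frac{\alpha\|Y_i\|^2}{\epsilon t}+\frac{(P\Gamma)_i}{2\alpha}.\tag{9}$$
This is clear if $H$ is empty or $Y_i=0$. Otherwise, put $\omega=\alpha\|Y_i\|^2$ and $a_j=-Y_i\cdot Z_j$, so that $-(Xa)_j=Y_i\cdot Y_j$. Define
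$$\varphi(s)=\max\Big\{0,\ 1-\omega^{-1}\min_{j\in H}|s-a_j|\Big\},\qquad F_j=\int_{-\infty}^{a_j}\varphi(s)\,ds.$$
Then $0\le F_j\le\omega/\epsilon$. Since $\varphi$ is $1/\omega$-Lipschitz,
$$F_k-F_j\ge\varphi(a_j)(a_k-a_j)-\frac{(a_k-a_j)^2}{2\omega}.$$
Multiplying by $Q_{jk}/h$ and summing over $k$ gives
$$-(XF)_j\ge\varphi(a_j)\,Y_i\cdot Y_j-\frac{\Gamma_j}{2\alpha}.$$
Average this over $j$ with weights $P_{ij}$. The left side becomes $((P-I)F)_i/t$, which is at most $\omega/(\epsilon t)$. On the right side, $\varphi(a_j)=1$ for $j\in H$. For $j\notin H$, use $0\le\varphi\le1$ and $Y_i\cdot Y_j\ge-\frac14\|Y_i-Y_j\|^2$. This proves (9).

Summing (9) with weights $\mu_i$ and taking the infimum over $\alpha$ yields
$$\sum_{P_{ij}>\epsilon}\mu_iP_{ij}\,Y_i\cdot Y_j\le\frac\Theta2+2\|Y\|_F\sqrt{\frac{\mathcal E}{\epsilon t}}.\tag{10}$$

*Combining the bounds.* From (6)–(8) and (10),
$$\|Y\|_F\le\tfrac32t\sqrt d+\sqrt{\epsilon\nu}+2\sqrt{\mathcal E/(\epsilon t)}.$$
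Set $t=b/3$ and take the infimum over $\epsilon$. This gives $\frac12b\sqrt d\le2\sqrt2\,(3\nu\mathcal E/b)^{1/4}$, which is the assertion. ∎

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal V$ be an $A$-invariant subspace of dimension $p\ge1$ with $\|A|_{\mathcal V}\|\le1$. Suppose that, for some $h>0$ and $\zeta\ge0$, every eigenvalue $\lambda$ of $A|_{\mathcal V}$ satisfies*
$$h/10\le|1-\lambda|\le h,\qquad1-\operatorname{Re}\lambda\le\zeta h.\tag{11}$$
*Then, for all $\gamma\ge1$,*
$$N_*(\gamma)\ge\frac{c_0\,p^2}{\zeta p+l\log(2p\gamma)}.$$

The remaining modes of the plant are arbitrary and may be unstable.

*Proof.* Assume $N_*(\gamma)<\infty$, and take $N,Q,J,\kappa$ from Lemmas 1 and 2. If $N>p^2$, the claim holds with $c_0=\log2$. Otherwise $\kappa\le(2p\gamma)^2$, so it suffices to prove
$$N\,(l\log\kappa+4\zeta p)\ge c\,p^2\tag{12}$$
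for an absolute $c>0$. Since $N\ge p$, we may assume $\zeta\le\frac12$ and $l\log\kappa\le p/6$. As $\kappa\ge4$, this also gives $l\le p/6$.

Let $S=(I-A|_{\mathcal V})/h$ and $X=(I-Q)/h$, so that $XJ=JS$ on $\mathcal K$. Give $\mathcal V$ the second Euclidean norm $\|x\|_*=\|Jx\|$. By Proposition 1,
$$G_1=S(I+S)^{-2},\qquad G_2=(I-S)(I+S)^{-1}$$
are contractions in the original norm. In the new norm, they have norm at most $\kappa$. Below, their singular values refer to the new norm.

*Choice of $Z$.* The space $\mathcal K'=\{x\in\mathcal K:CA^2x=0\}$ has dimension $d\ge p-3l\ge p/2$, and $S\mathcal K'\subseteq\mathcal K$. Choose a basis $e_1,\dots,e_d$ of $\mathcal K'$ such that the vectors $J(I+S)^2e_j$ are orthonormal. Let $U$ have these vectors as columns, and put $Z=[Je_1,\dots,Je_d]$.

Then $(I+X)^2Z=U$. By Proposition 1, $Y=XZ$ satisfies $\|Y\|\le1$ and $\|XY\|\le1$.

*Lower bound on the speed.* The singular values of $Y$ are those of $G_1$ restricted to $(I+S)^2\mathcal K'$. By (11), each eigenvalue $s$ of $S$ satisfies $|s|/|1+s|^2\ge1/13$. By Proposition 2, the singular values of $Y$ have product at least
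$$13^{-p}\kappa^{-3l}\ge(13\sqrt e)^{-p}\ge(169e)^{-d}.$$
The inequality of arithmetic and geometric means gives $\|Y\|_F\ge b\sqrt d$ with $b=1/(169e)$.

*Upper bound on the dissipation.* On $(I+S)\mathcal K$, consider the quadratic form $R(a)=\|a\|_*^2-\|G_2a\|_*^2$. For $x\in\mathcal K$,
$$R((I+S)x)=4\langle Jx,XJx\rangle\ge0.\tag{13}$$
Let $\sigma_j$ be the singular values of $G_2$ on this subspace. Proposition 2 gives
$$\operatorname{tr}R=\sum_j(1-\sigma_j^2)\le-2\sum_j\log\sigma_j\le4l\log\kappa+\sum_s\log\frac{|1+s|^2}{|1-s|^2}.$$
The last sum runs over the eigenvalues of $S$, and each term is at most $4\operatorname{Re}s/|1-s|^2\le16\zeta$.

The matrix with columns $J(I+S)e_j$ is the contraction $(I+X)^{-1}U$. Since $R$ is positive semidefinite, $\sum_jR((I+S)e_j)\le\operatorname{tr}R$. By (13),
$$\langle Z,XZ\rangle\le l\log\kappa+4\zeta p.$$
Lemma 3, with $\nu=2N+1\le3N$ and $d\ge p/2$, now gives (12). ∎

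### D. Control Design

Let Assumption 2 hold and write $q=n/h\ge4$. Choose $\eta\in[h,1]$ and set
$$a=\frac h\eta,\qquad N=\Big\lceil\frac{96n}\eta\Big\rceil,\qquad\Psi=a\big(A-(1-a)I\big)^{-1},\qquad T_j=C\Psi^j\quad(1\le j\le N).$$
With $T_0=C$, we have $T_jA=(1-a)T_j+aT_{j-1}$. Hence $TA=MT+LC$, where $L=(a,0,\dots,0)^\top$ and $M\ge0$ is bidiagonal, with $1-a$ on the diagonal and $a$ below it.

We propose the following framer and feedback, with $\overline z_0=\underline z_0=0$:
$$\begin{aligned}\overline z_{k+1}&=M\overline z_k+Ly_k+TBu_k+n\delta\mathbf 1,\\ \underline z_{k+1}&=M\underline z_k+Ly_k+TBu_k-n\delta\mathbf 1,\\ u_k&=-B^\top A\hat x_k,\qquad\hat x_k=\tfrac12T^\dagger(\overline z_k+\underline z_k).\end{aligned}\tag{14}$$
The framer is a chain of identical first-order filters, and a pure delay line when $\eta=h$. Its performance is governed by the conditioning of $T$. Let $\Xi=\exp(24(1-a)\eta n)$.

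**Lemma 4.** *We have $\|T_j\|\le1$ for all $j$, and $\|x\|\le q^{24}\,\Xi\,\|Tx\|_\infty$ for all $x\in\mathbb R^n$.*

*Proof.* The matrix $\Psi$ is normal, with eigenvalues $\psi_j=a/(\lambda_j-1+a)$. Since $|\lambda_j-1+a|^2=a^2+(1-a)|1-\lambda_j|^2$,
$$1\le|\psi_j|^{-2}\le1+(1-a)\eta^2\le2.$$
Thus $\|\Psi\|\le1$, which proves the first claim. Also, since $|\lambda_i-\lambda_j|\ge\frac23|\theta_i-\theta_j|$,
$$|\psi_i-\psi_j|=\frac{|\psi_i\psi_j|\,|\lambda_i-\lambda_j|}a\ge\frac{|i-j|\,\eta}{3n}.$$

Put $\beta=(1-a)\eta n+\log(n/\eta)$, $\epsilon=\beta\eta/n$ and $R=\sqrt{1+\epsilon}$. Then $\eta/n\le\epsilon\le2$, and
$$R^2-|\psi_j|^2\le2\epsilon,\qquad\log R\ge\frac\epsilon4,\qquad\frac1{1-1/R}\le\frac{6n}\eta.$$

Write $x=\sum_j\alpha_j\xi_j$ and choose $i$ with $|\alpha_i|\ge\|x\|/\sqrt n$. The Blaschke product
$$b(z)=\prod_{j\ne i}\frac{R(z-\psi_j)}{R^2-\overline{\psi_j}z}=\sum_{m\ge0}b_mz^m$$
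has modulus at most one on $|z|\le R$, so $|b_m|\le R^{-m}$. Moreover,
$$|b(\psi_i)|^{-2}=\prod_{j\ne i}\Big(1+\frac{(R^2-|\psi_i|^2)(R^2-|\psi_j|^2)}{R^2|\psi_i-\psi_j|^2}\Big)\le\prod_{m\ge1}\Big(1+\frac{36\beta^2}{m^2}\Big)^2\le e^{38\beta}.$$
The last step uses $\prod_{m\ge1}(1+s^2/m^2)=\sinh(\pi s)/(\pi s)\le e^{\pi s}$.

Since $b$ vanishes at the other $\psi_j$,
$$\sum_{m\ge0}b_m\,C\Psi^{m+1}x=\alpha_i\,\psi_i\,b(\psi_i)\,C\xi_i.$$
Splitting the sum at $m=N$ gives
$$\frac{e^{-19\beta}}{\sqrt2\,n^{3/2}}\|x\|\le\frac{6n}\eta\big(\|Tx\|_\infty+R^{-N}\|x\|\big).$$
Because $e^\beta\ge n/\eta\ge4$, this implies $\|x\|\le\frac12e^{24\beta}(\|Tx\|_\infty+R^{-N}\|x\|)$. Finally, $R^{-N}\le e^{-N\epsilon/4}\le e^{-24\beta}$, and $e^{24\beta}\le q^{24}\Xi$. ∎

**Lemma 5.** *The matrices $A_c=(I-BB^\top)A$ and $A_o=A(I-C^\top C)$ satisfy $\sum_{k\ge0}\|A_c^k\|\le q^{58}$ and $\sum_{k\ge0}\|A_o^k\|\le q^{58}$.*

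*Proof.* Let $\tau=\lceil96q\rceil\le q^{9/2}$. Lemma 4, applied to the pair $(A^\top,B^\top)$ with $\eta=h$, gives
$$\|x\|\le q^{24}\max_{1\le j\le\tau}|B^\top A^jx|.$$
Put $s_k=B^\top AA_c^kx$. Since $A$ is orthogonal and $\|B\|=1$,
$$\|x\|^2-\|A_c^\tau x\|^2=\sum_{k<\tau}s_k^2,\qquad B^\top A^{k+1}x=s_k+\sum_{j<k}B^\top A^{k-j}B\,s_j.$$
Hence $\|x\|^2\le q^{48}\tau\sum_{k<\tau}s_k^2$, and so $\|A_c^\tau\|^2\le1-(q^{48}\tau)^{-1}$. As $\|A_c\|\le1$, we obtain $\sum_k\|A_c^k\|\le2\tau^2q^{48}\le q^{58}$.

The matrix $A_o$ is orthogonally similar to $(I-C^\top C)A$, to which the same argument applies. ∎

**Lemma 6.** *For all sufficiently small $\delta$, (14) is a design that attains the level $\gamma=q^{100}\Xi$.*

*Proof.* Take $\delta$ satisfying (3). The radii $r_k=(\overline z_k-\underline z_k)/2$ obey $r_{k+1}=Mr_k+n\delta\mathbf 1$, so $r_{k,j}\le jn\delta/a$ by induction. Note that $N\le N/a\le97q\le q^{9/2}$. By Lemma 4, every $x\in\mathcal X_k$ satisfies
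$$\|x-\hat x_k\|\le q^{24}\,\Xi\,\sqrt N\,\frac{Nn\delta}a\le\rho\delta,\qquad\rho\triangleq q^{32}\Xi.\tag{15}$$

Suppose that $x_j\in\mathcal X_j\subseteq\{\|x\|\le\gamma\delta\}$ for all $j\le k$. This holds for $k=0$. If $x\in\mathcal X_k$ and $x^+$ satisfy (2), then (3) gives
$$\|Tx^+-MTx-Ly_k-TBu_k\|_\infty\le(\sqrt n+\tfrac32)\delta\le n\delta.$$
Since $M\ge0$, it follows that $x^+\in\mathcal X_{k+1}$. In particular, $x_{k+1}\in\mathcal X_{k+1}$.

For $j\le k$, the plant obeys
$$x_{j+1}=A_cx_j+BB^\top A(x_j-\hat x_j)+w_j+f(x_j)-Ax_j.$$
Lemma 5 gives $\|x_{k+1}\|\le q^{58}(\rho+n)\delta$. By (15), every point of $\mathcal X_{k+1}$ has norm at most $(q^{58}(\rho+n)+2\rho)\delta\le\gamma\delta$. This completes the induction. ∎

For linear plants, the loop (14) is also input-to-state stable from any correct initial bounds, because it is a cascade of systems with the Schur matrices $M$ and $A_c$. We can now state the main result.

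**Theorem 3** (Order–Attenuation Trade-Off). *There are absolute constants $c_1,c_2,c_3>0$ such that the following hold under Assumptions 1 and 2.*

*(i) For all small $\delta$, a linear observer-based controller with $n$ states keeps $\|x_k\|\le(n/h)^{200}\delta$ from $x_0=0$.*

*(ii) If $N_*(\gamma)=n$, then $\gamma\ge e^{c_1n}/(28n)$.*

*(iii) For every $\gamma\ge(n/h)^{200}$,*
$$c_2\Big(n+\frac{n^2}{hn+\log\gamma}\Big)\le N_*(\gamma)\le c_3\Big(n+\frac{n^2}{hn+\log\gamma}\Big),$$
*and the upper bound is achieved by (14).*

*Proof.* (i) Use $u_k=-B^\top A\hat x_k$, $\hat x_0=0$ and
$$\hat x_{k+1}=A\hat x_k+Bu_k+AC^\top(y_k-C\hat x_k).$$
While the state stays in the stated ball, the estimation error has state matrix $A_o$ and an input of norm at most $n\delta$. Lemma 5 and induction give $\|x_k-\hat x_k\|\le q^{58}n\delta$ and $\|x_k\|\le q^{58}(q^{58}n+n)\delta\le q^{200}\delta$.

(ii) At most $n/4+1\le n/2$ of the angles satisfy $|\theta_j|<h/8$. The other modes span a real invariant subspace of dimension $p\ge n/2$, on which (11) holds with $\zeta=h/2$. Theorem 2 gives
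$$N_*(\gamma)\big(hn/2+\log(2n\gamma)\big)\ge c_0n^2/4.\tag{16}$$
If $h\le c_0/4$ and $N_*(\gamma)=n$, then $\log(2n\gamma)\ge c_0n/8$. If $h>c_0/4$, apply Theorem 1 with
$$\Delta=\sum_j|1-\lambda_j|^2\cos\theta_j\ge\frac{h^2n}{400}.$$

(iii) The lower bound follows from (16), $N_*(\gamma)\ge n$ and $\log(2n\gamma)\le2\log\gamma$. For the upper bound, let $\eta_0=\log\gamma/(48n)$.

- If $\eta_0\le h$, take $\eta=h$, so that $\Xi=1$.
- Otherwise, take $\eta=\min\{\eta_0,1\}$, so that $\Xi\le\sqrt\gamma$.

In both cases $q^{100}\Xi\le\gamma$, and Lemma 6 applies with
$$N\le\frac{97n}\eta\le97\max\Big\{n,\ \frac{49n^2}{hn+\log\gamma}\Big\}.\qquad∎$$

For instance, let $h=1/n$ and let $\gamma$ be a sufficiently high fixed power of $n$. Keeping the plant within this level takes a controller with $n$ states. Keeping a framer within it takes $\Theta(n^2/\log n)$ coordinates.

The dependence of Theorem 2 on $l$ is also sharp. Consider $l$ decoupled plants of dimension $n/l$, each satisfying Assumptions 1 and 2 with the same $h$, and let $\gamma\ge(n/h)^{201}$. Designing each block for the level $\gamma/\sqrt l$ gives total order $O\big(n+n^2/(hn+l\log\gamma)\big)$. Theorem 2 and $N_*(\gamma)\ge n$ give the matching lower bound.

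## V. Illustrative Example

Let $n\ge4$ be even. Let $A$ be block diagonal, with planar rotations through the angles $\pi(2j-1)/(4n)$, $j=1,\dots,n/2$, and let
$$C=B^\top=\sqrt{2/n}\,[\,1\ \ 0\ \ 1\ \ 0\ \cdots\ 1\ \ 0\,].$$
These are the first $n/2$ modes of a sampled string with one fixed and one free end. Take $f(x)=Ax+0.1(\sin x-x)$, with the sine applied entrywise, and $g(x)=\sin(Cx)$. The plant has bounded Jacobians and satisfies Assumptions 1 and 2 with $h=\pi/4$.

*Order $n$.* Summing the cosines gives
$$\Delta=\frac{\sqrt2}{\sin(\pi/(4n))}-n-\frac1{\sin(\pi/(2n))}\ge(1.8-1-0.654)\,n>\frac n7.$$
By Theorem 1, every design of order $n$ has
$$\gamma\ge e^{n/140}/28.$$
This covers the framer of [1] for all values of its gains $L,\overline K,\underline K,K_\nu$, and after any constant change of coordinates.

*Order $4n$.* Use (14) with $a=1$ and the shorter length $N=4n$. Orthogonality of the discrete Fourier basis gives $T^\top T=4I$, and hence $\|T^\dagger z\|\le\sqrt n\,\|z\|_\infty$. The same identity holds for the rows $B^\top A^j$, $1\le j\le4n$.

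The proofs of Lemmas 5 and 6 then apply with $\tau=4n$, $\sum_k\|A_c^k\|\le32n^3$ and $\rho=4n^{5/2}$. The design attains
$$\gamma=32n^3(\rho+n)+2\rho\le133\,n^{11/2}.$$
Quadrupling the number of coordinates thus turns an exponential level into a polynomial one, which no choice of gains can do at order $n$.

## VI. Conclusion and Future Work

For undamped plants with separated modes, and for small noise, we determined up to absolute constants how many fixed directions a recursive framer needs to reach any attenuation level above a fixed power of $n/h$. With as many directions as states, the level is exponential in the dimension under every feedback law. With more directions, a filter chain and a linear controller achieve the optimal trade-off up to a constant factor in order.

The lower bounds concern the enclosures, which are the guarantee that the method delivers. They do not assert that the true state is large. Natural next steps are to find sharp constants, to obtain matching designs for clustered or damped modes, and to determine the corresponding trade-off when the directions may rotate at a limited speed.
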